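\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\cint}{\lambda^{\star}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\jac}{\mathcal{J}}
\newcommand{\haus}{\mathcal{H}}
\newcommand{\fsp}{f_{\mathrm{SP}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bheader}[1]{\medskip\noindent\textbf{#1}}

\title{Logarithmic Hidden States:\\ Optimally Approximating Point Process Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent neural point processes compress the event history into a hidden vector. They are known to be universal approximators, which leaves open how large this vector has to be. We show that the answer is logarithmic in the accuracy and does not depend on the length of the memory. For a class of stationary processes that includes stable nonlinear Hawkes processes, a UNIPoint network with $O(\log(1/\eps))$ sigmoid or ReLU hidden units, and enough basis functions, comes within $\eps$ of the true log-likelihood per unit time. Conversely, on a power law Hawkes process, every cell built from piecewise polynomial activations and products needs size $\Omega(\log(1/\eps))$. This holds for arbitrary real weights, exact arithmetic and an arbitrary measurable readout. For sigmoid, GRU and LSTM cells we prove $\Omega(\log^{1/3}(1/\eps))$ in the same generality. In comparison, Markovian Hawkes models need $\Omega(\log^2(1/\eps))$ states, as does every continuous cell when error is measured in the uniform metric. The lower bounds for neural cells come from a capacity theorem that limits how much of a random real vector any circuit can pass through a bottleneck.
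\end{abstract}

\section{Introduction}

Temporal point processes describe events in continuous time, and in many applications the influence of an event lasts long. Aftershocks \citep{ogata} and order flow \citep{bacry} are both modelled by Hawkes processes with power law kernels. Evaluating such an intensity exactly requires the entire history. Recurrent neural point processes replace the history by a vector of fixed size, updated once per event \citep{du,mei,omi}. How large must this vector be? Must it grow with the length of the memory? Can a nonlinear recurrence manage with fewer states than the linear recurrences of classical models?

Existing approximation results do not settle these questions. \citet{soen} introduced UNIPoint, in which a recurrent neural network (RNN) parameterises a sum of basis functions. They proved that it approximates any intensity along a given event sequence, with no bound on its size, and they left representational complexity and parsimony as open problems. \citet{chen} obtained rates on a fixed time window for multi-layer RNNs with an affine readout. For general Hawkes kernels their width is polynomial in $1/\eps$.

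The lower bounds that we know of are of three kinds. The first assumes linear or stable recurrences, for which long memory is expensive \citep{li,wang}. The sharpest result here is that of \citet{song}: a linear recurrent layer needs $\Theta(\log^2(1/\eps))$ states for power law memory. The second kind counts bits and assumes finite precision \citep{jelassi,feng}. The third uses the Borsuk--Ulam theorem and concerns the worst-case input \citep{devore,qureshi}. None of them bounds the likelihood of an unrestricted real-valued network. Likelihood ignores rare histories, and one real number can hold infinitely many digits, so it is not even evident that the hidden state must grow at all.

We show that \emph{the size of the recurrent cell is set by the precision with which event times are recorded, whatever the length of the memory}. Besides the real numbers that fit in its state, a piecewise polynomial cell can retain only a bounded number of bits per gate and per event. A single recurrent layer attains this rate, and it can keep the bits for as long as required.

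The contributions of this paper are the following.
\begin{itemize}
\item A capacity theorem for circuits with arbitrary real weights and arbitrary decoders (Theorem~\ref{thm:capacity}). It yields lower bounds on the excess negative log-likelihood of recurrent point processes (Theorem~\ref{thm:lower}).
\item A UNIPoint network with $M$ hidden units and excess loss $O(2^{-M/7})$, uniformly over a class of processes with arbitrarily long memory (Theorem~\ref{thm:upper}).
\item The optimal size $\Theta(\log(1/\eps))$ of piecewise polynomial cells for the power law Hawkes process (Corollary~\ref{cor:main}). This is at least quadratically smaller than what Markovian Hawkes models or the uniform metric allow (Theorem~\ref{thm:baselines}).
\end{itemize}

\subsection{Notation}

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\haus^p$ for $p$-dimensional Hausdorff measure. The sigmoid is $\sigma(y)=(1+e^{-y})^{-1}$, the softplus is $\fsp(y)=\log(1+e^y)$, and the ReLU is $y_+=\max(y,0)$. The positive constants $c$ and $C$ may change from line to line.

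\section{Preliminary: Recurrent Point Processes}

The target is a stationary simple point process with events $\dots<t_0\le 0<t_1<\dots$ and conditional intensity $\cint(t)$ given the entire past. The main example is the Hawkes process \citep{hawkes},
\begin{equation}\label{eq:hawkes}
\cint(t)=\mu+\sum_{t_i<t}\varphi(t-t_i),\qquad \mu>0,\quad \varphi\ge0,\quad \int_0^\infty\varphi<1 .
\end{equation}

A \emph{recurrent model} consists of an initial state $h_0\in\R^M$, a cell $G$ and a Borel readout $\Phi\ge0$. With $\tau_i=t_i-t_{i-1}$, it computes
\begin{equation}\label{eq:model}
h_i=G(h_{i-1},\tau_i),\qquad \hat\lambda(t)=\Phi(h_i,t-t_i)\quad\text{for } t\in(t_i,t_{i+1}] .
\end{equation}
The model starts at time zero, so $t_0$ is read as $0$ in $\tau_1$ and in Eq.~\eqref{eq:model}. UNIPoint with the sigmoid basis is the case
\begin{equation}\label{eq:unipoint}
G(h,\tau)=f(Wh+v\tau+b),\qquad
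\Phi(h,\tau)=\fsp\Big[\sum_{j=1}^J\alpha_j\,\sigma(\beta_j\tau+\gamma_j)\Big],
\end{equation}
where $\alpha_j,\beta_j,\gamma_j$ are affine functions of $h$. We take the activation $f$ to be the sigmoid or the ReLU.

The \emph{excess loss} of a model is the expected amount by which its log-likelihood per unit time falls below that of the true intensity:
\begin{equation}\label{eq:risk}
\risk=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\ell\big(\cint(t),\hat\lambda(t)\big)\,dt,
\qquad \ell(a,b)=a\log\frac ab-a+b .
\end{equation}
We will use the elementary bound $\ell(a,b)\ge(\sqrt a-\sqrt b)^2$. Our lower bounds also hold with $\liminf$ in Eq.~\eqref{eq:risk}.

\section{Limits on the Approximation of Intensities}

To treat all the usual cells together, we count only their nonlinear operations.

\begin{definition}\label{def:circuit}
Fix an integer $d\ge2$. A \emph{circuit} with input $x$ is a sequence of gates $u_1,\dots,u_N$. Each gate reads affine functions $y,y'$ of $x$ and of the earlier gates, and returns one of the following:
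\begin{enumerate}
\item the product $yy'$;
\item $P(y)$, where $P$ is a polynomial of degree at most $d$ on each of at most $d$ intervals partitioning $\R$;
\item $\sigma(y)$, $e^y$ or $\fsp(y)$, where a gate $\fsp(y)$ must be preceded by a gate $\sigma(y)$.
\end{enumerate}
The outputs are affine functions of $x$ and of the gates. All coefficients are arbitrary real numbers. The circuit is \emph{algebraic} if it has no gate of the third kind. A cell has \emph{size} $S$ if $M\le S$ and $G$ is a circuit with at most $S$ gates.
\end{definition}

The UNIPoint cell has size $M$, and it is algebraic when $f$ is the ReLU. GRU and LSTM cells, including the continuous-time LSTM of \citet{mei}, have size $O(M)$.

The lower bound has two steps. We first show that a small state cannot determine a random real vector accurately. We then show that a good predictor of a Hawkes process must determine the recent event times accurately.

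\subsection{Capacity of a Hidden State}

We use the following bound, which \citet{karpinski} applied to networks in weight space. We apply it in input space.

\begin{theorem}[\citealp{khovanskii}; see {\citealp[Theorem~3.1]{gv}}]\label{thm:khov}
Let $u_1,\dots,u_N$ be analytic on $\R^k$. Suppose that each partial derivative of $u_i$ is a polynomial of degree at most $\alpha$ in $(x,u_1,\dots,u_i)$. Then any $k$ polynomials of degree at most $\nu$ in $(x,u(x))$ have at most $2^{N(N-1)/2}\nu^k(k\alpha+k\nu)^N$ nondegenerate common zeros in $\R^k$.
\end{theorem}

Consider a circuit on $\R^k$ with $N\ge k\ge2$ gates, and define its complexity as
\begin{equation}\label{eq:complexity}
\Xi=\begin{cases}N\log d+k\log N&\text{if the circuit is algebraic,}\\ N\log d+N^2&\text{otherwise.}\end{cases}
\end{equation}
Call the circuit \emph{analytic} if each gate of the second kind has a single piece. In an analytic circuit the chain rule raises degrees by at most $d$ per gate. Each partial derivative of $u_i$ is therefore a polynomial of degree at most $Nd$ in $(x,u_1,\dots,u_i)$. Call a function \emph{admissible} if it is a polynomial of degree at most $\nu=5kNd$ in $(x,u(x))$. The constants in this subsection are absolute.

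\begin{lemma}\label{lem:volume}
Fix an analytic circuit and $1\le p<k$. Let $\Sigma$ be a Borel subset of an axis-parallel cube of side $s$. Suppose that $k-p$ admissible functions vanish on $\Sigma$ and have linearly independent gradients there. Then $\haus^p(\Sigma)\le e^{C\Xi}s^p$.
\end{lemma}

\begin{proof}
Any $k$ admissible functions have at most $e^{C\Xi}$ nondegenerate common zeros. For a general circuit this is Theorem~\ref{thm:khov}. For an algebraic circuit, treat the gates as $N$ further unknowns and add their defining equations. The Jacobian of these equations with respect to $u$ is triangular with unit diagonal, so nondegenerate zeros remain nondegenerate. B\'ezout's theorem bounds their number by $d^N\nu^k$.

The set $\Sigma$ lies in a $p$-dimensional manifold. By the Cauchy--Binet and area formulas,
\[
\haus^p(\Sigma)\le\sum_{|I|=p}\int_{\R^p}\#\{x\in\Sigma: x_I=w\}\,dw ,
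\]
where $I$ runs over at most $2^k$ sets of coordinates. Each integrand vanishes outside a cube of side $s$. By Sard's theorem, for almost every $w$ it counts nondegenerate zeros of $k$ admissible functions.
\end{proof}

\begin{theorem}[Capacity]\label{thm:capacity}
Let $F:\R^k\to\R^q$ be a circuit with $N$ gates, where $1\le q<k\le N$. Let $X$ be uniform on $[-1,1]^k$. For every Borel map $D:\R^q\to\R^k$ and every $r>0$,
\[
\prob\big(\|D(F(X))-X\|\le r\big)\le e^{C\Xi}\,r^{k-q}.
\]
\end{theorem}

In words, the outputs carry $q$ real numbers and $O(\Xi)$ further bits. \citet{wu} studied such compression for linear encoders and for Lipschitz decoders. Here the encoder is nonlinear and the decoder is unrestricted. The difficulty is that the conditional law of $X$ on a fibre of $F$ may concentrate where the Jacobian is tiny. We control it by selecting a nearly heaviest point of each fibre and bounding the volume of the selected set. This adapts the valley-line argument of \citet{dk} and the quantitative Sard method of \citet{yc}.

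\begin{proof}
\emph{Reductions.} Choosing one piece in each gate gives at most $d^N$ analytic circuits, and at each input $F$ agrees with one of them. We may thus assume that $F$ is analytic. Write $F'$ for its Jacobian matrix and $\jac=\det(F'F'^{\top})^{1/2}$.

We may also assume that $\jac>0$ almost everywhere, at the cost of doubling $r$. Indeed, by Lusin's theorem applied to the law of $F(X)$, it suffices to treat continuous $D$. Replace $F$ by $F+\zeta\,(x_1,\dots,x_q)$, which needs no new gate. For small $\zeta>0$ this changes $D\circ F$ by at most $r$ on the cube. The leading $q\times q$ minor of the new Jacobian at the origin is a monic polynomial in $\zeta$, so it is nonzero for small $\zeta>0$. The analytic function $\jac^2$ then vanishes only on a null set.

\emph{Selecting points on the fibres.} On $\Omega=\{x\in(-2,2)^k:\jac(x)>0\}$ define
\[
\psi(x)=\prod_{i=1}^k(4-x_i^2),\qquad \Psi_a(x)=a\cdot x+\log\psi(x)-\log\jac(x),\qquad a\in\R^k .
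\]
Let $\Sigma_a$ be the set of $x\in\Omega$ at which $\nabla\Psi_a$ is orthogonal to $\ker F'$.

For a set $I$ of $q$ coordinates, let $\Omega_I\subset\Omega$ be the open set where the corresponding minor of $F'$ is nonzero. These sets cover $\Omega$. On $\Omega_I$, Cramer's rule gives a basis $(\xi_j)_{j\notin I}$ of $\ker F'$ whose nonzero entries are signed minors of $F'$. Hence $\Sigma_a\cap\Omega_I$ is the zero set of the $k-q$ functions
\[
\xi_j\cdot\Big(\jac^2\psi\,a+\jac^2\nabla\psi-\tfrac12\psi\nabla(\jac^2)\Big),\qquad j\notin I .
\]
Their degrees are at most $(3q+1)Nd+2k\le\nu$, so they are admissible. Their gradients with respect to $a$ are the independent vectors $\jac^2\psi\,\xi_j$. By parametric transversality, for almost every $a$ their gradients with respect to $x$ are independent on the zero set. Fix an $a\in[0,1]^k$ with this property for all $I$. Then $\Sigma_a$ is a $q$-dimensional manifold, and Lemma~\ref{lem:volume} gives $\haus^q(\Sigma_a)\le e^{C\Xi}$.

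Put
\[
V(y)=\sum_{x\in\Sigma_a\cap F^{-1}(y)}\frac1{\jac(x)} .
\]
The Jacobian of $F$ along any $q$-plane is at most $\jac$. The area formula therefore gives
\begin{equation}\label{eq:V}
\int_{\R^q}V(y)\,dy\le\haus^q(\Sigma_a)\le e^{C\Xi}.
\end{equation}

Let $y$ be a regular value of $F$, and let $x\in F^{-1}(y)\cap[-1,1]^k$. On the compact set $F^{-1}(y)\cap[-2,2]^k$ the function $\jac$ is bounded away from zero, so $\Psi_a$ tends to $-\infty$ at the boundary of the cube. Thus $\Psi_a$ attains its maximum over this set at an interior point $x'$, and $x'\in\Sigma_a$. From $\Psi_a(x)\le\Psi_a(x')$ we obtain
\begin{equation}\label{eq:heavy}
\frac1{\jac(x)}\le \frac{e^{3k}(4/3)^k}{\jac(x')}\le e^{4k}\,V(y).
\end{equation}

\emph{Integrating over the fibres.} Let $E=\{x\in[-1,1]^k:\|D(F(x))-x\|\le r\}$. The set $E\cap F^{-1}(y)$ lies in a cube of side $2r$ centred at $D(y)$. For regular $y$, Lemma~\ref{lem:volume} bounds its $\haus^{k-q}$ measure by $e^{C\Xi}r^{k-q}$. Almost every $y$ is regular, so the coarea formula and Eq.~\eqref{eq:heavy} give
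\[
\operatorname{vol}(E)=\int_{\R^q}\int_{E\cap F^{-1}(y)}\frac{d\haus^{k-q}}{\jac}\,dy
\le e^{C\Xi}\,r^{k-q}\int_{\R^q}V(y)\,dy .
\]
Eq.~\eqref{eq:V} completes the proof.
\end{proof}

\subsection{Lower Bounds for Event Sequences}

\begin{definition}\label{def:mixture}
A kernel is a \emph{mixture} if $\varphi(t)=\int e^{-ut}\rho(du)$ for a finite positive measure $\rho$ on $(0,\infty)$. It is a \emph{continuous mixture} if $\rho$ has a nonzero absolutely continuous part.
\end{definition}

The power law kernel $\varphi(t)=\alpha(1+t)^{-p}$, with $p>1$, is a continuous mixture with $\rho(du)\propto u^{p-1}e^{-u}du$. It remains one when multiplied by a decaying exponential. In this subsection the constants depend only on $\mu$ and $\varphi$.

For such kernels, the future intensity determines $k$ past event times with a loss that is only exponential in $k$. Let
\[
Q_k=\prod_{i=1}^k\big[i-\tfrac18,\,i+\tfrac18\big],\qquad f_x(s)=\sum_{i=1}^k\varphi(s+x_i)\quad\text{for }x\in Q_k .
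\]

\begin{lemma}\label{lem:recovery}
If $\varphi$ is a continuous mixture, then for all $k\ge1$ and $x,x'\in Q_k$,
\[
\int_0^{k+1}|f_x-f_{x'}|\,ds\ \ge\ e^{-Ck}\,\|x-x'\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\|x-x'\|=|x_n-x'_n|>0$ and $g=f_x-f_{x'}$. Define the entire function $m(u)=\sum_i\int_{x'_i}^{x_i}e^{-us}ds$. Since $\sum_i(e^{-ux_i}-e^{-ux_i'})=-u\,m(u)$, we have
\begin{equation}\label{eq:positive}
\sum_{i=1}^k\big[g(x_i+s)-g(x'_i+s)\big]=\int e^{-us}u^2m(u)^2\rho(du).
\end{equation}
Choose a compact set $U\subset(0,\infty)$ of positive length on which $\rho$ dominates a positive multiple of Lebesgue measure. Integrate Eq.~\eqref{eq:positive} over $s\in[0,\frac12]$. The intervals $[x_i,x_i+\frac12]$ are disjoint and lie in $[0,k+1]$, and the same holds for $x'$. Hence
\begin{equation}\label{eq:onU}
\int_0^{k+1}|g|\ge c\int_U m(u)^2\,du .
\end{equation}

We next find one complex point where $m$ is large. Consider the Fej\'er kernel
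\[
\chi(s)=\Big(\frac{\sin\pi s}{\pi s}\Big)^2=\int_{-1}^1(1-|\xi|)\,e^{-2\pi \mathrm{i}\xi s}\,d\xi .
\]
It is at least $0.9$ on $[-\frac18,\frac18]$, and at most $1/(49j^2)$ within $\frac18$ of an integer $j\ne0$. Therefore
\[
\frac\Delta2\le\Big|\sum_i\int_{x_i'}^{x_i}\chi(s-n)\,ds\Big|
=\Big|\int_{-1}^1(1-|\xi|)\,e^{2\pi \mathrm{i}\xi n}\,m(2\pi \mathrm{i}\xi)\,d\xi\Big| ,
\]
and so $|m(u_*)|\ge\Delta/2$ for some $|u_*|\le2\pi$. On the other hand, $|m(u)|\le k\Delta e^{(k+1)|u|}$ for all complex $u$.

We now use Cartan's estimate \citep[Lecture~11]{levin}. It states that if $w$ is entire, $w(0)=1$ and $0<\eta<1$, then
\[
\log|w(z)|\ge-C_\eta\max_{|z'|\le2eR}\log|w(z')|\qquad\text{for }|z|\le R,
\]
outside a union of discs whose radii sum to at most $\eta R$. Apply it to $w(z)=m(u_*+z)/m(u_*)$, with $R=2\pi+\max U$ and $\eta=|U|/(4R)$. It gives $|m|\ge\Delta e^{-Ck}$ on at least half of $U$. Substituting in Eq.~\eqref{eq:onU} proves the lemma.
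\end{proof}

\begin{theorem}\label{thm:lower}
Let the target be a Hawkes process whose kernel is a continuous mixture. Consider any recurrent model with a cell of size $S\ge1$, any initial state and any Borel readout.
\begin{enumerate}
\item If the cell is algebraic, then $\risk\ge\exp(-CS\log d)$.
\item In general, $\risk\ge\exp(-CS^3-CS\log d)$.
\item Suppose that $G(h,\tau)=\sigma(Wh+v\tau+b)$ with $\|W\|\le B$ for some $B\ge2$, and that $\Phi(\cdot,\tau)$ is $B(1+\tau)$-Lipschitz on $[0,1]^M$. Then $\risk\ge\exp\big(-CM\log(M+\log B)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=2S+2$. Fix a time $T_0\ge0$ and put $T_1=T_0+k+1$. By Markov's inequality, with probability at least $\frac12$ the history up to $T_0$ satisfies
\[
\mu+\sum_{t_i\le T_0}\varphi(T_0-t_i)\le2\,\E\cint(0).
\]
Condition on such a history.

Consider the continuations whose only events in $(T_0,\,T_1+k+1]$ are at the times $T_1-x_i$, for some $x\in Q_k$. These events are $\frac34$-separated, and $\varphi$ is decreasing and integrable. So $\mu\le\cint\le C_0$ throughout the window, with $C_0$ independent of $k$. By the likelihood formula, these continuations have density at least $\mu^ke^{-C_0(2k+2)}\ge e^{-Ck}$ with respect to $dx$.

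Let $F(x)=(h,x_1)$, where $h$ is the hidden state after the $k$ events. The state before them is fixed, and their interarrival times are affine in $x$. After padding, $F$ is thus a circuit with $N=Sk$ gates and $q=k/2$ outputs. For $0\le s\le k+1$,
\[
\cint(T_1+s)=b_0(s)+f_x(s),\qquad \hat\lambda(T_1+s)=\Phi(h,s+x_1),
\]
where $b_0$ depends only on the fixed history. Define
\[
\hat f_{F(x)}(s)=\min\{\Phi(h,s+x_1),C_0\}-b_0(s),\qquad
\operatorname{err}(x)=\int_0^{k+1}\big|f_x-\hat f_{F(x)}\big|\,ds .
\]

Fix $\beta>0$ and a dense sequence in $Q_k$. Let $D(y)$ be the first $\hat x$ in this sequence with $\int_0^{k+1}|f_{\hat x}-\hat f_y|<2\beta$, or a fixed point if there is none. This map is Borel. If $\operatorname{err}(x)\le\beta$, then such an $\hat x$ exists for $y=F(x)$, and Lemma~\ref{lem:recovery} gives
\[
\|D(F(x))-x\|^2\le3\beta e^{Ck}.
\]
Rescale $Q_k$ to $[-1,1]^k$ and apply Theorem~\ref{thm:capacity}. The fraction of $Q_k$ on which $\operatorname{err}\le\beta$ is at most $e^{C\Xi}(\beta e^{Ck})^{k/4}$. This is at most $\frac12$ for
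\begin{equation}\label{eq:beta}
\beta=\exp\big(-C_1(k+\Xi/k)\big),
\end{equation}
with $C_1$ large enough.

For $a\le C_0$ we have $\ell(a,b)\ge(a-\min\{b,C_0\})^2/(4C_0)$. By the Cauchy--Schwarz inequality, a continuation with $\operatorname{err}(x)>\beta$ incurs loss at least $\beta^2/(4C_0(k+1))$ on $[T_1,T_1+k+1]$. Such $x$ fill a volume of at least $4^{-k}/2$. Since $\ell\ge0$ on all other histories,
\[
\E\int_{T_1}^{T_1+k+1}\ell(\cint,\hat\lambda)\,dt\ge e^{-Ck}\beta^2 .
\]
This holds for every $T_0\ge0$, so $\risk\ge e^{-Ck}\beta^2$. Parts 1 and 2 follow from Eqs.~\eqref{eq:complexity} and~\eqref{eq:beta}.

For part 3, take $S=M$. For each $d\ge3$ there is a gate of the second kind that is uniformly within $3e^{-d/2}$ of $\sigma$. To build it, use Taylor polynomials at the midpoints of $d-2$ unit intervals around the origin, and the constants $0$ and $1$ outside. The Taylor error is at most $2^{-d}$, because $|\sigma|\le1$ on the strip $|\operatorname{Im}y|\le1$.

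Use this gate in place of $\sigma$ during the $k$ updates, and project the final state onto $[0,1]^M$ inside the readout. The state changes by at most $3kB^ke^{-d/2}$, so $\operatorname{err}(x)$ changes by at most $Ck^3B^{k+1}e^{-d/2}$. The new circuit is algebraic, so its error exceeds $\beta=e^{-CM\log d}$ on half of $Q_k$. Take $d=\lceil C_2(M+\log B)^2\rceil$ with $C_2$ large. The change is then below $\beta/2$. The original error exceeds $\beta/2$ on half of $Q_k$, and we conclude as before.
\end{proof}

The same argument identifies the mixtures for which a fixed cell size is enough.

\begin{corollary}\label{cor:fixed}
Let the target be a Hawkes process with a mixture kernel, and fix $d$. Cells of some fixed size achieve arbitrarily small excess loss if and only if $\varphi$ is a finite sum of exponentials.
\end{corollary}

\begin{proof}
For a finite sum, the recursions $h^j\leftarrow1+h^je^{-u_j\tau}$ give $\risk=0$. Otherwise $\rho$ has infinite support. For $x\ne x'$ the exponential sum $u\,m(u)$ is not identically zero and has finitely many real zeros. So Eq.~\eqref{eq:positive} is positive, and $f_x\neq f_{x'}$ on $[0,k+1]$. By compactness, the map $x\mapsto f_x$ from $Q_k$ into $L^1[0,k+1]$ has a uniformly continuous inverse. Use this in place of Lemma~\ref{lem:recovery}. The proof of Theorem~\ref{thm:lower} then gives a positive lower bound that depends only on $S$, $d$ and the process.
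\end{proof}

\bheader{Extensions and discussion.} Corollary~\ref{cor:fixed} shows that adding basis functions cannot make UNIPoint universal at a fixed hidden size. Some restriction on the gates is essential for this. Given a floor gate, a cell with two state variables can count the number $n$ of grid points passed since the previous event and set $z\leftarrow4^{-n-1}(1+z)$. The digits of $z$ then record the whole history on a grid of any fineness. The next section shows that ordinary activations can do the same job, at the price of a constant number of units for each bit of timing precision.

\section{Implementation with Neural Networks}

The construction applies to a nonparametric class of processes. The \emph{age} of an event $t_i$ at time $t$ is $t-t_i$.

\begin{definition}\label{def:regular}
Let $K\ge1$. A stationary process is \emph{$K$-regular} if $\E\cint(0)^2\le K$ and $\cint(t)=\Lambda(\{t-t_i:t_i<t\})$, where $\Lambda$ is as follows. There is a function $g:[0,\infty)\to[0,\infty)$ with $\int g\le K$ such that $\Lambda$ is defined on the multisets of ages over which $g$ is summable, and:
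\begin{enumerate}
\item $\Lambda\ge1/K$;
\item deleting any set of events changes $\Lambda$ by at most the sum of $g$ over their ages;
\item moving one event from age $s$ to age $s'$ changes $\Lambda$ by at most $|\int_s^{s'}g|$.
\end{enumerate}
\end{definition}

No rate of decay is imposed on $g$. As an example, consider a nonlinear Hawkes process $\cint(t)=H(\sum_{t_i<t}\varphi(t-t_i))$. Suppose that $H$ is $L$-Lipschitz and bounded away from zero, that $\varphi$ is absolutely continuous with $\int|\varphi'|<\infty$, and that $L\int|\varphi|<1$. This process is $K$-regular for some $K$, with $g=L(|\varphi|+|\varphi'|)$. The second moment is bounded by domination by the linear Hawkes process with kernel $L|\varphi|$ \citep{bm} and the spectral formula of \citet{hawkes}. All the processes in Theorem~\ref{thm:lower} are of this form. Delaying a bump-shaped kernel by any amount leaves $K$ unchanged.

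\begin{theorem}\label{thm:upper}
For every $K$-regular process and every $M$, there is a UNIPoint network of the form~\eqref{eq:unipoint} with $M$ hidden units and
\[
\risk\le C_K\,2^{-M/7},
\]
where $C_K$ depends only on $K$. The activation may be the sigmoid or the ReLU.
\end{theorem}

The network has three parts. A clock keeps the current time modulo a period $R$. A pipeline converts each clock reading to binary, one digit per event. A register stores the digits. Because the network rounds clock readings, and not interarrival times, rounding errors do not accumulate along the history. The base-four register is the stack encoding of \citet{ss}, and the pipeline is a recurrent form of the bit extraction used by \citet{bmm} and \citet{yarotsky}.

\begin{proof}
Constants in this proof depend only on $K$. Let
\[
m=\lfloor(M-4)/3\rfloor,\qquad R=2^{m/2},\qquad s_j=2^{-j}R,\qquad \delta=s_m=1/R .
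\]
We may assume $R>4K$, since otherwise a constant intensity proves the claim. We will choose four further parameters, in the order $n$, $A$, $\kappa$, $\eta$, with $A\ge3R$, $\kappa\le1$ and $\eta\le\delta$. They depend on the process, but they do not affect the number of hidden units.

\bheader{Recurrent cell.} We need nondecreasing functions $\iota$ and $\theta$ that imitate the identity and a step:
\begin{align*}
&0\le\iota(y)\le y\ \text{ for }y\ge0, && \iota(y)\ge y-\eta\ \text{ for }0\le y\le A,\\
&0\le\theta(y)\le\eta\ \text{ for }y\le0, && 1-\eta\le\theta(y)\le1\ \text{ for }y\ge\kappa .
\end{align*}
For the ReLU, take $\iota(y)=y_+$ and $\theta(y)=(y_+-(y-\kappa)_+)/\kappa$. For the sigmoid, take $\iota(y)=4L(\sigma(y/L)-\frac12)$ and $\theta(y)=\sigma(L(y-\kappa/2))$, with $L$ large.

The variables $x^j$, $q^j$ $(0\le j\le m)$ and $z$ start at zero. At event $i$ they are updated by
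\begin{equation}\label{eq:cell}
\begin{aligned}
a_i^0&=x_{i-1}^0-R\,q_{i-1}^0+R\eta+\tau_i, & a_i^j&=x_{i-1}^{j-1}-s_{j-1}\,q_{i-1}^{j-1}\quad(j\ge1),\\
x_i^j&=\iota(a_i^j),\qquad q_i^j=\theta(a_i^j-s_j), & z_i&=\iota\Big(4^{-m-1}z_{i-1}+\sum_{j=0}^m4^{-j-1}q_{i-1}^j\Big).
\end{aligned}
\end{equation}
Each of $x^j$, $q^j$ and $z$ is an affine function of one or two activations. So Eq.~\eqref{eq:cell} is a single-layer cell of the form~\eqref{eq:unipoint} with at most $3m+4\le M$ units.

\bheader{Clock.} Write $c_i=a_i^0$. We claim that $c_i\ge\tau_i$ for all $i\ge1$. This is clear for $i=1$. If $0\le c_i\le R$, then $q_i^0\le\eta$. If $c_i>R$, then $x_i^0\ge R-\eta$. In both cases
\begin{equation}\label{eq:clock}
0\le c_{i+1}-\tau_{i+1}\le c_i-R\,q_i^0+R\eta ,
\end{equation}
which proves the claim by induction. Call event $i$ \emph{skipped} if $q_i^0>\frac12$. Let $n_T$ be the number of events in $(0,T]$, so that $\E n_T\le KT$. Summing Eq.~\eqref{eq:clock} gives
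\begin{equation}\label{eq:skipped}
\#\{\text{skipped events in }(0,T]\}\le2\delta T+2\eta(n_T+1).
\end{equation}

If $c_i\ge2R$, then Eq.~\eqref{eq:clock} gives $c_{i+1}\le c_i+\tau_{i+1}-R/2$. Going back to the last index at which the clock was below $2R$, or to the start, we obtain
\[
c_i\le3R+Y_i,\qquad Y_i=\sup_{-\infty<l<i}\big\{t_i-t_l-(i-l)R/2\big\}.
\]
Since $\cint\ge1/K$, the process can be thinned to a Poisson process of rate $1/K>2/R$. Hence every $Y_i$ is almost surely finite. Note that $Y_i$ does not depend on $A$, $\kappa$ or $\eta$.

\bheader{Good times.} From now on, $i$ denotes the index of the last event before time $t$. By stationarity and dominated convergence, we can choose $n\ge m$ such that
\begin{equation}\label{eq:old}
\E\sum_{l<i-n}g(t-t_l)\le\delta .
\end{equation}
Call event $l$ \emph{ambiguous} if $c_l\le A$ and $\operatorname{dist}(c_l,\delta\Z)<2\kappa$. Call a time $t>A$ \emph{good} if every event $l$ with $i-n-m\le l\le i$ satisfies $t_l>t-A$ and $3R+Y_l\le A$, and is not ambiguous.

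The first two requirements concern only the stationary process. Choose $A$ so that they all hold with probability at least $1-\delta^2$.

For the third, note that $c_l-\tau_l$ is known at the previous event. The ambiguous events are thus the events that fall in a certain predictable set of times. This set meets each interarrival interval in length at most $4\kappa(A/\delta+2)$. By the Cauchy--Schwarz inequality, the expected number of ambiguous events in $(0,T]$ is at most
\[
(KT)^{1/2}\big(4\kappa(A/\delta+2)(KT+1)\big)^{1/2}.
\]
Each of them spoils at most $A$ units of time. We can therefore choose $\kappa$, independently of $\eta$, so that the long-run expected fraction of times that are not good is at most $2\delta^2$.

\bheader{Pipeline and register.} Put $P=n(m+1)$, and choose
\[
\eta\le\min\Big\{\frac{\kappa}{2R(m+1)},\ \frac{4^{-P}}{10},\ \frac{\delta}{10Rn}\Big\}.
\]
Let $t$ be good and $i-n-m\le l\le i$. Define exact remainders and bits by
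\[
r_l^0=c_l,\qquad \omega_l^j=\mathbf 1\{r_l^j\ge s_j\},\qquad r_l^{j+1}=r_l^j-s_j\omega_l^j .
\]
Each $r_l^j$ is nonnegative and congruent to $c_l$ modulo $\delta$. It is therefore at distance at least $2\kappa$ from both $0$ and $s_j$. We claim that, for $j\le\min(m,i-l)$,
\begin{equation}\label{eq:pipeline}
0\le a_{l+j}^j\le A,\qquad |a_{l+j}^j-r_l^j|\le2Rj\eta,\qquad |q_{l+j}^j-\omega_l^j|\le\eta .
\end{equation}
This follows by induction on $j$. The error $2Rj\eta$ is at most $\kappa$, which gives both $a_{l+j}^j\ge0$ and the last inequality. The next stage does not increase $a$, and it adds an error of at most $\eta+R\eta\le2R\eta$.

The register always lies in $[0,\frac13]$. Unrolling its last $n$ updates gives
\[
\Big|z_i-\sum_{p=1}^n\sum_{j=0}^m4^{-(p-1)(m+1)-j-1}\,\omega_{i-p-j}^j-4^{-P}z_{i-n}\Big|\le2\eta .
\]
The double sum is a base-four expansion with $P$ digits in $\{0,1\}$. Two different digit strings therefore give values of $z_i$ that are at least $\frac23\,4^{-P}-4\eta>0$ apart. So $z_i$ and the current values $q_i^j$ determine every bit $\omega_l^j$ with $i-n\le l\le i$ and $j\le\min(m,i-l)$. Moreover, these bits are locally constant functions on the compact set $\mathcal G$, defined as the closure of the set of pairs $(h_i,t-t_i)$ that occur at good times.

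\bheader{Intensity function.} Let $i-n\le l\le i$, and suppose that event $l$ is not skipped, so that $\omega_l^0=0$. Estimate its clock reading by
\[
\hat c_l=\sum_{j=1}^m s_j\omega_l^j\quad\text{if }l\le i-m,\qquad\qquad
\hat c_l=x_i^{i-l}+\sum_{j<i-l}s_j\omega_l^j\quad\text{otherwise.}
\]
In the first case $|\hat c_l-c_l|\le\delta$ because $c_l<R$. In the second case the same bound follows from Eq.~\eqref{eq:pipeline}. Each of the last $n$ clock updates satisfies $|c_{p+1}-c_p-\tau_{p+1}+R\omega_p^0|\le3R\eta$. Hence
\[
\Big((t-t_i)+x_i^0-\hat c_l+R\sum_{l\le p<i}\omega_p^0\Big)_+
\]
is within $\delta+(3nR+1)\eta\le2\delta$ of the true age $t-t_l$.

Let $\tilde\lambda(t)$ be the value of $\Lambda$ on these estimated ages. By Definition~\ref{def:regular}, it is a continuous function of $(h_i,t-t_i)$ on $\mathcal G$. Setting $g=0$ on the negative axis, we also have, at good times,
\begin{equation}\label{eq:three}
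|\cint(t)-\tilde\lambda(t)|\le\sum_{l<i-n}g(t-t_l)+\sum_{\substack{1\le l\le i\\ l\text{ skipped}}}g(t-t_l)+\sum_{l\le i}\int_{t-t_l-2\delta}^{t-t_l+2\delta}g .
\end{equation}
The long-run expected average of each term is at most $C\delta$. This follows from Eq.~\eqref{eq:old}, from Eq.~\eqref{eq:skipped} and from Campbell's formula, respectively.

\bheader{Basis functions.} Clip $\tilde\lambda$ to $[1/K,R]$. Hidden states are nonnegative, so we may use the coordinates $(e^{-h},e^{-\tau})\in[0,1]^{M+1}$. By Tietze's theorem, the clipped function extends continuously from $\mathcal G$ to this cube, with values in $[1/K,R]$. Apply $\fsp^{-1}$ and approximate the result uniformly by a polynomial.

Each monomial is $e^y$ for a linear function $y\le0$ of $(h,\tau)$. As $L\to\infty$, we have $e^L\sigma(y-L)\to e^y$ uniformly on $y\le0$. So there is a readout of the form~\eqref{eq:unipoint} that is within $\delta$ of the extension for all $(h,\tau)\ge0$. In particular, $1/(2K)\le\hat\lambda\le2R$ at all times.

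\bheader{Loss function.} Let $a\ge1/K$ and $1/(2K)\le b\le2R$. If $a\le R$, then $\ell(a,b)=\int_b^a\log(u/b)\,du\le|a-b|\log(4KR)$. If $a>R$, then $\ell(a,b)\le a\log(2Ka)+2a\le Cm\delta a^2$. Thus
\[
\ell(\cint,\hat\lambda)\le Cm\Big(|\cint-\hat\lambda|\,\mathbf 1\{\cint\le R\}+\delta\,(\cint)^2\Big).
\]
At good times, the first term in brackets is at most $\delta$ plus the right side of Eq.~\eqref{eq:three}. At other times it is at most $2R=2/\delta$, and those times make up a fraction of at most $2\delta^2$. Therefore $\risk\le Cm\delta=Cm2^{-m/2}\le C_K2^{-M/7}$.
\end{proof}

\section{Comparison with Baselines}

We compare Theorem~\ref{thm:upper} with two standard alternatives on the power law Hawkes process, $\varphi(t)=\alpha(1+t)^{-p}$. The first is a different model. A \emph{Markovian Hawkes model} with $M$ states is a nonnegative intensity
\[
\hat\lambda(t)=\hat\mu+\sum_{0<t_i<t}\hat\varphi(t-t_i),\qquad \hat\varphi(t)=w^\top e^{tW}v,\quad W\in\R^{M\times M}.
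\]
This includes all sums of $M$ exponentials. The second is a different error measure: the uniform metric of \citet{soen}, taken over all finite histories with interarrival times at least one.

Both comparisons adapt known ideas, namely the Hankel rank argument used by \citet{song} and the Borsuk--Ulam argument of \citet{devore}. The constants depend only on the process.

\begin{lemma}\label{lem:eigen}
Let $p>0$ and $y_i=e^{i/\sqrt n}$ for $1\le i\le n$. The least eigenvalue of the matrix $[(y_i+y_j)^{-p}]$ is at least $e^{-C_p\sqrt n}$.
\end{lemma}

\begin{proof}
The entries equal $(y_iy_j)^{-p/2}k((i-j)/\sqrt n)$, where $k(u)=(2\cosh(u/2))^{-p}$. The diagonal factors are at least $e^{-p\sqrt n/2}$. The Fourier transform of $k$ is $\hat k(\xi)=|\Gamma(p/2+\mathrm i\xi)|^2/\Gamma(p)\ge c\,e^{-4|\xi|}$. For a Euclidean unit vector $a$,
\[
\sum_{i,j}a_ia_j\,k\Big(\frac{i-j}{\sqrt n}\Big)=\frac1{2\pi}\int\hat k(\xi)\Big|\sum_ja_je^{\mathrm ij\xi/\sqrt n}\Big|^2d\xi\ \ge\ \min_{|\xi|\le\pi\sqrt n}\hat k(\xi). \qedhere
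\]
\end{proof}

\begin{theorem}\label{thm:baselines}
Let the target be a power law Hawkes process, and let $M\ge1$.
\begin{enumerate}
\item Every Markovian Hawkes model with $M$ states has $\risk\ge e^{-C\sqrt M}$.
\item Every recurrent model with a continuous cell on $\R^M$ and any readout has uniform error at least $e^{-C\sqrt M}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=M+1$, and let $y_i$ be as in Lemma~\ref{lem:eigen}.

For part 1, put $g=\varphi-\hat\varphi$ and $x_i=sy_i-\frac12$, where $s\in[1,2]$. The matrix $[\hat\varphi(x_i+x_j)]$ has rank at most $M$, while Lemma~\ref{lem:eigen} applies to $[\varphi(x_i+x_j)]$. So for each $s$, some $|g(x_i+x_j)|$ is at least $e^{-C\sqrt M}$. Integrating over $s$ and summing over $i,j$ gives
\[
I:=\int_0^{T_0}\min(g^2,1)\ge e^{-C\sqrt M},\qquad T_0=4e^{\sqrt n}.
\]

In the cluster representation \citep{ho}, the immigrants without offspring form a Poisson process of rate $\mu'>0$ that is independent of the other events. For $t>T_0$, the error $Z=\cint(t)-\hat\lambda(t)$ therefore satisfies
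\[
|\E e^{\mathrm i\xi Z}|\le\exp\Big(-\mu'\int_0^{T_0}(1-\cos\xi g)\Big).
\]
Since $\int_0^1(1-\cos\xi a)\,d\xi\ge c\min(a^2,1)$, the right side is at most $e^{-cI}$ for some $\xi\in[0,1]$. For this $\xi$,
\[
2\,\E\min(Z^2,1)\ge\E(1-\cos\xi Z)\ge1-e^{-cI}\ge e^{-C\sqrt M}.
\]
Finally, $\ell(\cint,\hat\lambda)\ge\min(Z^2,1)/(4\cint+4)$. The Cauchy--Schwarz inequality gives $\E\ell(\cint,\hat\lambda)\ge c\,(\E\min(Z^2,1))^2$, which proves part 1.

For part 2, put $x_i=3ny_i-\frac12$ and let $0<r\le1$. For a Euclidean unit vector $a\in\R^n$, consider the history with a last event at a fixed large time $T$ and earlier events at the times $T-x_i-ra_i$. Its interarrival times are at least one. The final state is a continuous function of $a$ with values in $\R^M$. By the Borsuk--Ulam theorem, some $a$ and $-a$ give the same state, and hence the same predictions. At time $T+x_j$ their true intensities differ by
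\[
2r\sum_i\varphi'(x_i+x_j)\,a_i+O(r^3).
\]
By Lemma~\ref{lem:eigen} with exponent $p+1$, the sum has modulus at least $e^{-C\sqrt M}$ for some $j$. Taking $r=e^{-C'\sqrt M}$ with $C'$ large completes the proof.
\end{proof}

\section{Results}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the main result.

\begin{corollary}\label{cor:main}
Fix $d$, and let the target be a Hawkes process whose kernel is a power law, or any other continuous mixture. The least size of an algebraic cell that achieves excess loss at most $\eps$, with any readout, is $\Theta(\log(1/\eps))$ as $\eps\to0$. The single-layer ReLU UNIPoint cell attains this order, and it does so for every $K$-regular process.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Model & Error measure & Necessary & Sufficient\\
\midrule
ReLU UNIPoint; algebraic cells & excess loss & $L$ & $L$\\
Sigmoid UNIPoint; general cells & excess loss & $L^{1/3}$ & $L$\\
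Sigmoid UNIPoint, weights and $J$ at most $e^{\operatorname{poly}(L)}$ & excess loss & $L/\log L$ & \\
\midrule
Markovian Hawkes & excess loss & $L^2$ & \\
Any continuous cell & uniform metric & $L^2$ & \\
\bottomrule
\end{tabular}
\caption{Bounds proved in this paper on the size needed for error $\eps$ on a power law Hawkes process, up to constant factors. Here $L=\log(1/\eps)$.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the bounds. The third row uses part 3 of Theorem~\ref{thm:lower}. A UNIPoint network whose weights and $J$ are at most $B_0$ meets its hypothesis with $B$ polynomial in $B_0M$.

\bheader{Consequences.} Among algebraic cells, depth and multiplicative gating can save at most a constant factor in size over the plain single-layer cell. Nonlinear recurrent models need at least quadratically fewer states than Markovian Hawkes models. This saving cannot be seen in the uniform metric, because the network is allowed to fail on rare histories, such as those with an ambiguous event.

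\bheader{Limitations.} Theorem~\ref{thm:upper} bounds the hidden state only. The number of basis functions and the numerical precision in our construction grow with the memory of the process and can be very large, and we make no claim that training finds this network. For sigmoid cells with unrestricted weights our bounds do not match. The exponent $1/3$ comes from the factor $2^{N(N-1)/2}$ in Theorem~\ref{thm:khov}.

\section{Conclusion}

We have determined the order of the hidden size that piecewise polynomial recurrent point processes need in order to approach the true likelihood. It is logarithmic in the accuracy, and the length of the memory does not enter. Sufficiency follows by digitising a clock inside a single recurrent layer. Necessity follows from a capacity theorem for real-valued circuits, combined with a stable recovery of event times from the future intensity. Two questions remain: the exact order for sigmoid cells with unrestricted weights, and the joint trade-off between hidden units, basis functions and precision.

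\end{document}
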